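# Beating Random Sampling for Approximate Range Counting in Higher Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

How small can a summary of a point set in the unit ball of $\mathbb{R}^d$ be, if it must estimate the fraction of points in a query halfspace to within $\alpha$ and may misclassify points within distance $\varepsilon$ of the boundary? Random sampling takes about $\alpha^{-2}$ points. We show that $\tilde O(\varepsilon^{-2}\alpha^{-2+\Omega(\varepsilon)})$ well-chosen points suffice in every dimension. Using class field towers, we also show that for fixed small $\varepsilon$ and $\alpha\to0$, a summary of any kind that works in all dimensions needs $\alpha^{-2+O(\sqrt\varepsilon\log(1/\varepsilon))}$ bits. The optimal exponent is therefore $2-\varepsilon^{\Theta(1)}$. The power of $\varepsilon$ remains open in general, but we settle it in two cases. For queries that cut off a cap of thickness at most $2\varepsilon$, the saving in the exponent is $\sqrt\varepsilon$, up to a logarithmic factor. For summaries that weigh points near the boundary by a fixed rule, it is $\Theta(\varepsilon)$.

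## 1 Introduction

A basic way to count points in a range is to count them in a small substitute for the data. Any finite set $P\subset\mathbb{R}^d$ has a subset of size $O_d(\alpha^{-2+2/(d+1)})$ that gives the fraction of $P$ in every halfspace to within $\alpha$ [15, 16]. This beats the $\alpha^{-2}$ of random sampling, but the gain is gone once $d$ reaches $\log(1/\alpha)$.

Chazelle, Liu and Magen [4] removed the curse of dimensionality from halfspace range searching by giving each query a fuzzy boundary. We ask whether a fuzzy boundary also restores the advantage over random sampling, and by how much. Dimension reduction does not answer the question: it leads to dimension about $\varepsilon^{-2}\log(1/\alpha)$, where the classical bound gains nothing.

Let $P$ be a finite multiset in the unit ball of $\ell_2^d$, and let $0<\varepsilon,\alpha<1/2$. We write $\mu_P$ for the uniform measure on $P$ and $\mu_P(f)$ for the mean of a function $f$. A query is a halfspace $h=\{p:u\cdot p\ge t\}$ with $\|u\|=1$, and its *fuzzy boundary* is the slab $|u\cdot p-t|\le\varepsilon$. A number $a$ is a *correct answer* if
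$$\mu_P\{u\cdot p>t+\varepsilon\}-\alpha\;\le\; a\;\le\;\mu_P\{u\cdot p\ge t-\varepsilon\}+\alpha .$$

We consider two kinds of summary. An *$(\varepsilon,\alpha)$-approximation* is a multiset $A$ of points of $P$ such that $\mu_A(h)$ is correct for all queries $h$. An *$(\varepsilon,\alpha)$-sketch* is any encoding of $P$ as a bit string from which each individual query is answered correctly with probability at least $2/3$. The encoder and decoder may share random bits for free.

The *depth* of a query is $\max_{p\in P}u\cdot p-t$, the distance by which $P$ reaches into the halfspace. Queries with $|t|>1$ are trivial, and all others have depth at most 2. Throughout, $c$ and $C$ denote positive absolute constants, which may change from one occurrence to the next.[^1]

**Theorem 1** *Let $\varepsilon\le\rho\le2$. In any dimension, $P$ has an $(\varepsilon,\alpha)$-approximation for the queries of depth at most $\rho$ of size*
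$$N=O\Big(\varepsilon^{-2}\,\alpha^{-2+c\varepsilon/\sqrt\rho}\,\log\frac1{\varepsilon\alpha}\Big).$$
*A randomized polynomial-time algorithm finds one with probability at least $0.9$. The same queries admit a sketch of $O(N\varepsilon^{-2}\log(1/\alpha))$ bits.*

Taking $\rho=2$ covers all queries, so the exponent stays below 2 however large $d$ is.

One might hope for much more. If the fuzzy boundary holds many points, then the interval of correct answers is wide and a small sample will do. A hard instance must therefore have many different queries whose fuzzy boundaries are almost empty, although their width does not shrink as $\alpha\to0$. We build such instances out of algebraic integers.

**Theorem 2** *Let $\varepsilon$ be at most a small absolute constant, and let $d\ge C(\varepsilon^{-1}+\varepsilon^{-1/2}\log(1/\alpha))$. Every $(\varepsilon,\alpha)$-sketch in dimension $d$ requires*
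$$\Omega\Big(\varepsilon^{C}\,\alpha^{-2+C\sqrt\varepsilon\log(1/\varepsilon)}\big/\log(1/\alpha)\Big)$$
*bits in the worst case. This holds even if each query has depth at most $2\varepsilon$ and no point in its fuzzy boundary.*

For fixed $\varepsilon$, logarithmic dimension is needed here, because a histogram with $O(1/\varepsilon)^d$ cells is always a valid summary. For queries of depth at most $2\varepsilon$, Theorems 1 and 2 determine the saving in the exponent to within a factor $O(\log(1/\varepsilon))$. Such queries count the points that nearly maximize a linear function.

For unrestricted queries, the saving $\Omega(\varepsilon)$ in Theorem 1 is essentially best possible in two senses. Say that a sketch has a *fixed rule* if there is a function $g(h,p)\in[0,1]$ such that

- $g$ is chosen before $P$ and the random bits, and it equals the indicator of $p\in h$ outside the fuzzy boundary;
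- each answer is within $\alpha$ of $\mu_P(g(h,\cdot))$ with probability at least $2/3$.

Our construction gives such a sketch with $O(Nd\log(dN))$ bits, where $N$ is the size in Theorem 1 for $\rho=2$.

**Theorem 3** *Let $d\ge C\log(1/\alpha)$. Every $(\varepsilon,\alpha)$-sketch with a fixed rule requires $\Omega(\alpha^{-2+C\varepsilon}/\log^5(1/\alpha))$ bits. If $\alpha\ge2^{-1/(25\varepsilon)}$, then every $(\varepsilon,\alpha)$-sketch, with or without a fixed rule, requires $\Omega(\alpha^{-2}/\log^5(1/\alpha))$ bits.*

Thus the exponent for fixed rules is $2-\Theta(\varepsilon)$. Moreover, if arbitrary sketches obey a bound $\varepsilon^{-O(1)}\alpha^{-2+f(\varepsilon)}\,\mathrm{polylog}(1/\alpha)$ for all $\varepsilon$ and $\alpha$, then setting $\alpha=2^{-1/(25\varepsilon)}$ gives $f(\varepsilon)=O(\varepsilon\log(1/\varepsilon))$. We leave one gap. For arbitrary sketches and queries, with $\varepsilon$ fixed and $\alpha\to0$, we only place the saving between $\Omega(\varepsilon)$ and $O(\sqrt\varepsilon\log(1/\varepsilon))$.

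The best earlier dimension-free bound that we know of is the sample size $O(\varepsilon^{-2}\alpha^{-2})$ from the theory of margins [3]; see [1] for recent work on sampling and nets with a margin. Fonseca and Mount [6] studied fuzzy boundaries in fixed dimension. Kalavas and Psarros [9] gave a near-linear-space structure for approximate ball counting in high dimension, with no additive error.

Several of our tools are borrowed. Halving a point set by balancing feature vectors is the standard route to coresets for smooth kernels [5, 10, 12, 17]. A function that is constant on both sides of a slab cannot be analytic, so we balance an analytic part of it and leave the remainder to chance. The use of totally real number fields to give an incidence relation a constant margin is due, to our knowledge, to Goh and Hatami [7], who treated points and lines in communication complexity. Algebraic geometry codes play a similar role in [18]. We need hyperplanes, with a margin inverse quadratic in their dimension, to drive the exponent to 2 at the stated rate. Spectral lower bounds for sketches on the Hamming cube appear in [11], and the second part of Theorem 3 is a simple argument of that kind.

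[^1]: The notation $\tilde O$ hides factors polylogarithmic in $1/\varepsilon$ and $1/\alpha$.

## 2 Small Summaries for Approximate Halfspace Counting

We describe the construction, analyze it for one query, and then pass to all queries. We use the Gram–Schmidt walk [2]. Given vectors $v_1,\dots,v_m$ of norm at most 1, it produces in polynomial time random signs $s_i$ such that, for every vector $\theta$,
$$\mathbf{E}\exp\Big(\theta\cdot\sum_i s_iv_i\Big)\le\exp(C\|\theta\|^2).\tag{1}$$

Map the unit ball into the unit ball of a Hilbert space by
$$\Phi(p)=\big(2^{-(i+1)/2}\,p^{\otimes i}\big)_{i\ge0},\qquad \Phi(p)\cdot\Phi(p')=\frac1{2-p\cdot p'} .$$
To *halve* a multiset of size $2m$, split it into pairs $(p_i,p_i')$ and run the walk on the vectors
$$v_i=\big(\Phi(p_i)-\Phi(p'_i),\;e_i\big)/\sqrt5 ,$$
where $e_1,\dots,e_m$ are orthonormal. Keep $p_i$ if $s_i=1$, and $p_i'$ otherwise. Only the Gram matrix of the $v_i$ is needed, so this takes polynomial time.

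Fix $N\ge2$, and let $n_0\in[N^2,2N^2)$ be $N$ times a power of two. Draw a multiset $P_0$ of $n_0$ independent uniform points from $P$. Halve it repeatedly until a multiset $A$ of size $N$ remains.

### 2.1 The Case of a Single Query

We first approximate a step by an entire function of moderate growth.

**Lemma 4** *Let $0<\eta\le r\le4$ and $|t|\le2$, and let $k\ge1$ be an integer. There is an entire function $F$ such that*

1. *$0\le F\le1$ on $(-\infty,t+r]$;*
2. *$F\le2^{-k}$ on $(-\infty,t-\eta]$, and $F\ge1-2^{-k}$ on $[t+\eta,t+r]$;*
3. *$|F(y)|\le\exp(54k\sqrt r/\eta)$ for all complex $y$ with $|y|\le2$.*

*Proof.* Put $\kappa=\eta/(3\sqrt r)$ and $\lambda=3/\kappa$. Let $K$ be the probability density proportional to $(\sin(\lambda s)/(\lambda s))^{2k}$. Before normalization, its mass on $|s|\le1/\lambda$ is at least $(2/\lambda)(0.7)^k$, and its mass on $|s|\ge\kappa$ is at most $(2/\lambda)3^{-k}$. So $K$ has mass at most $2^{-k}$ on $|s|\ge\kappa$.

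Let $G$ be the convolution of $K$ with the indicator of $[-\sqrt r,\sqrt r]$. It is an even entire function of exponential type at most $2k\lambda$, with values in $[0,1]$ on the real line. By the Phragmén–Lindelöf principle, $|G(s)|\le e^{2k\lambda|s|}$. Since $G$ is even,
$$F(y)=G\big(\sqrt{t+r-y}\big)$$
is entire, and property 1 is clear.

If $y\le t-\eta$, the square root is at least $\sqrt r+\kappa$. If $t+\eta\le y\le t+r$, it is at most $\sqrt r-\kappa$. This gives property 2. For $|y|\le2$ the square root has modulus less than 3, which gives property 3. $\square$

For a function $g$ of one variable, write $g_u(p)=g(u\cdot p)$.

**Lemma 5** *Let $\eta,r,t$ be as in Lemma 4. There is a function $g:(-\infty,t+r]\to[0,1]$, depending only on $\eta,r,t,N$, that equals 0 up to $t-\eta$, equals 1 from $t+\eta$ on, and has the following property. Fix $P_0$, and let $\|u\|\le1$ satisfy $u\cdot p\le t+r$ for all $p\in P_0$. Then, for all $\beta>0$,*
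$$\mathrm{Prob}\big[\,|\mu_A(g_u)-\mu_{P_0}(g_u)|>\beta\,\big]\le2\exp\big(-c\beta^2N^{1+c\eta/\sqrt r}\big).$$

*Proof.* Let $k=\lfloor\eta\ln N/(216\sqrt r)\rfloor$ and $\delta=2^{-k}$. If $k\ge2$, take $F$ from Lemma 4, and let $g$ be $(F-\delta)/(1-2\delta)$ clipped to $[0,1]$. If $k<2$, take $F=0$ and let $g$ be linear between $t-\eta$ and $t+\eta$. In both cases $|g-F|\le2\delta$ on the domain of $g$, and $|F|\le N^{1/4}$ on the disk of radius 2.

Write $F(y)=\sum a_iy^i$. The coefficients are real, and $|a_i|\le N^{1/4}2^{-i}$ by Cauchy's estimate. Hence $F(u\cdot p)=w\cdot\Phi(p)$, where
$$w=\big(2^{(i+1)/2}a_i\,u^{\otimes i}\big)_{i\ge0},\qquad\|w\|^2\le4N^{1/2}.$$

Consider a halving step from $2m$ points to $m$. Define $b\in\mathbb{R}^m$ by $b_i=(g-F)(u\cdot p_i)-(g-F)(u\cdot p_i')$, so that $\|b\|^2\le16\delta^2m$. The step changes the mean of $g_u$ by
$$\frac1{2m}\sum_is_i\big(g_u(p_i)-g_u(p_i')\big)=\frac{\sqrt5}{2m}\,(w,b)\cdot\sum_is_iv_i .$$
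By (1), conditioned on the earlier steps, this change is subgaussian with variance parameter $O(N^{1/2}/m^2+\delta^2/m)$. These parameters add over $m=N,2N,4N,\dots$, for a total of
$$O(N^{-3/2}+\delta^2/N)=O\big(N^{-1-c\eta/\sqrt r}\big).$$
The last step uses $\eta/\sqrt r\le2$. The subgaussian tail bound finishes the proof. $\square$

### 2.2 The General Case

We now prove Theorem 1. Put $\eta=\varepsilon/8$ and $r=2\rho$. Let $\tau=c\varepsilon/\sqrt\rho$, with $c$ small enough that $\tau\le1$ and Lemma 5 holds with $N^{1+\tau}$ in the exponent. For a large constant $C_0$, choose
$$N=\Big\lceil C_0\,\varepsilon^{-2}\alpha^{-2+\tau}\log\frac1{\varepsilon\alpha}\Big\rceil .$$
Since $N\ge1/\alpha$, we have
$$\alpha^2N^{1+\tau}\ge C_0\,\varepsilon^{-2}\log\frac1{\varepsilon\alpha}.\tag{2}$$

First compare $P_0$ with $P$. Let $\phi$ equal 0 up to $5\eta$, equal 1 from $8\eta$ on, and be linear in between. The standard symmetrization and contraction bound for Lipschitz functions of linear forms [3] gives
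$$\mathbf{E}\sup_{\|u\|=1,\,|t|\le1}\big|(\mu_{P_0}-\mu_P)\big(\phi(u\cdot p-t)\big)\big|=O\Big(\frac1{\eta\sqrt{n_0}}\Big)=O\Big(\frac1{\varepsilon N}\Big).$$
By Markov's inequality, with probability at least $0.95$, all such $u,t$ satisfy
$$\mu_{P_0}\{u\cdot p\ge t+5\eta\}\ge\mu_P\{u\cdot p>t+\varepsilon\}-\alpha/2\tag{3}$$
and, by the same argument with a translate of $\phi$,
$$\mu_{P_0}\{u\cdot p\ge t-5\eta\}\le\mu_P\{u\cdot p\ge t-\varepsilon\}+\alpha/2 .\tag{4}$$

Next we reduce to finitely many directions by the perceptron rule. Given a unit vector $u$, start with $u'=0$. While some $p\in P_0$ has $|(u-u')\cdot p|>\eta$, add $\eta p$ times the sign of $(u-u')\cdot p$ to $u'$, and project the result onto the unit ball. Each step lowers $\|u-u'\|^2$ by at least $\eta^2$, so there are at most $\eta^{-2}$ steps. The final $u'$ therefore belongs to a set $U$ of at most $(2n_0+1)^{\eta^{-2}}$ vectors, which depends only on $P_0$ and $\eta$.

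Apply Lemma 5 with $\beta=\alpha/2$ to all pairs $(u',t')$ such that $u'\in U$, $t'\in[-2,2]$ is a multiple of $\eta$, and $u'\cdot p\le t'+r$ on $P_0$. There are $\exp(O(\varepsilon^{-2}\log N))$ such pairs. By (2), if $C_0$ is large, then with probability at least $0.95$ all their deviations are at most $\alpha/2$.

Now take a query $h$ with $|t|\le1$ and depth at most $\rho$. Let $u'$ be the vector obtained from $u$, and let $t'$ be the multiple of $\eta$ in $[t+2\eta,t+3\eta)$. The pair $(u',t')$ is among those above. On $P_0$, its function satisfies
$$\mathbf 1[u\cdot p\ge t+5\eta]\le g_{u'}(p)\le\mathbf 1[u\cdot p\ge t].$$
With (3), this gives
$$\mu_A(h)\ge\mu_A(g_{u'})\ge\mu_{P_0}(g_{u'})-\alpha/2\ge\mu_P\{u\cdot p>t+\varepsilon\}-\alpha .$$
For the upper bound, use (4) and the multiple $t'$ of $\eta$ in $(t-3\eta,t-2\eta]$. This pair also qualifies, since $u'\cdot p\le t'+\rho+4\eta\le t'+r$. Thus $A$ is the required approximation.

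To obtain a sketch, build $A$ with parameters $\varepsilon/2$, $\alpha/2$ and $\min\{2,2\rho\}$, and apply the sign embedding of [4]. Pad each point of $A$ to a unit vector in $\mathbb{R}^{d+1}$, and store the signs of its inner products with $O(\varepsilon^{-2}\log(1/\alpha))$ shared Gaussian vectors. The fraction of signs that differ from those of $(u,0)$ estimates the angle between the two vectors, divided by $\pi$. By Hoeffding's inequality, this yields $u\cdot p$ to within $\varepsilon/2$, except with probability $\alpha/20$.

Return the fraction of points whose estimate is at least $t$. With probability at least $0.9$, at most an $\alpha/2$ fraction of the estimates fail. In that case the answer lies between $\mu_A\{u\cdot p\ge t+\varepsilon/2\}-\alpha/2$ and $\mu_A\{u\cdot p\ge t-\varepsilon/2\}+\alpha/2$, so it is correct. This proves Theorem 1. The conversion applies to any approximation, so lower bounds for sketches carry over to approximations, at the cost of a factor $O(\varepsilon^{-2}\log(1/\alpha))$ and constant factors in the parameters.

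Finally, we verify the fixed-rule sketch promised in the introduction. Take $N$ as above with $\rho=2$. For $|t|\le1$, use as the rule the function $g_u$ of Lemma 5 with $\eta=\varepsilon$ and $r=2$. By that lemma and Hoeffding's inequality for $P_0$, we have $|\mu_A(g_u)-\mu_P(g_u)|\le\alpha/2$ with probability at least $2/3$. By Cauchy's estimate, $g$ has Lipschitz constant $O(N^{1/4}+1/\varepsilon)$ on $[-1,1]$. It thus suffices to store each coordinate of each point of $A$, rounded toward zero, in $O(\log(dN))$ bits.

## 3 Lower Bounds for Approximate Halfspace Counting

Both lower bounds come from one principle: a sketch must be large if the matrix of answers correlates with a matrix of small norm.

Let $x$ and $y$ be independent and uniform on finite sets $X$ and $Y$. They will index points and queries, respectively. For a complex matrix $\Psi(x,y)$, let $\|\Psi\|$ be its spectral norm divided by $\sqrt{|X||Y|}$. This is its operator norm between the two $L^2$ probability spaces, and it is multiplicative under tensor products.

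**Lemma 6** *Let $M(x,y)\in[0,1]$. Suppose that some $\Psi$ satisfies $|\Psi(x,y)|\le1$, $\|\Psi\|\le\alpha^2$ and $|\mathbf{E}\,M\Psi|\ge\gamma$. Suppose also that every multiset in $X$ can be encoded in $B\ge1$ bits, using shared randomness, so that for each $y$ the mean of $M(\cdot,y)$ is recovered to within $\alpha$ with probability at least $2/3$. Then*
$$B=\Omega\Big(\frac{\gamma^4}{\alpha^2\log(1/\alpha)}\Big).$$

*Proof.* Multiply $\Psi$ by a phase and take its real part, so that $\Psi$ is real and $\mathbf{E}\,M\Psi\ge\gamma$. This does not increase its norm. Put $n=\lfloor(\gamma/(6\alpha))^2\rfloor$. If $n=0$ the claim is trivial, so assume $n\ge1$.

Draw independent uniform $x_1,\dots,x_n\in X$ and signs $s_1,\dots,s_n$. Define two vectors in $L^2(Y)$:
$$V=\sum_is_iM(x_i,\cdot),\qquad Z=\sum_is_i\Psi(x_i,\cdot).$$
Then $\mathbf{E}\langle V,Z\rangle\ge\gamma n$, while $\mathbf{E}\|V\|^2$ and $\mathbf{E}\|Z\|^2$ are at most $n$.

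Form a message consisting of the number of positive signs and $O(\log(1/\alpha))$ independent encodings of $\{x_i:s_i=1\}$. Its length is $B'=O(B\log(1/\alpha))$. For each $y$, the median answer, clipped to $[0,1]$, is within $\alpha$ of the true mean except with probability $\alpha^2$. Its mean square error is thus at most $2\alpha^2$. Since
$$V=2\sum_{s_i=1}M(x_i,\cdot)-\sum_iM(x_i,\cdot),$$
a receiver who knows the $x_i$ and the random bits obtains a vector $\hat V$ with $\mathbf{E}\|\hat V-V\|^2\le8\alpha^2n^2$. By Cauchy–Schwarz and the choice of $n$,
$$\mathbf{E}\langle\hat V,Z\rangle\ge\gamma n-\sqrt8\,\alpha n^{3/2}\ge\gamma n/2,\qquad\mathbf{E}\|\hat V\|^2\le3n.\tag{5}$$

Let $\Gamma$ be the Gram matrix of the vectors $\Psi(x_i,\cdot)$, and let $\Lambda$ be its largest eigenvalue. The diagonal entries are at most 1. The mean square of an off-diagonal entry is the sum of the fourth powers of the singular values of the operator $\Psi$, which is at most $\|\Psi\|^2\,\mathbf{E}\Psi^2\le\alpha^4$. Bounding the off-diagonal part by its Frobenius norm gives $\mathbf{E}\Lambda\le1+n\alpha^2\le2$.

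Fix the $x_i$ and the random bits, which are independent of the signs. Then $\hat V$ takes at most $2^{B'}$ values. For any fixed unit vector $v$, the sum $\langle v,Z\rangle=\sum_is_i\langle v,\Psi(x_i,\cdot)\rangle$ is subgaussian with variance parameter at most $\Lambda$. So the maximum of $\langle v,Z\rangle^2$ over the possible directions $v$ of $\hat V$ has expectation $O(B'\Lambda)$. Removing the conditioning and applying Cauchy–Schwarz to (5), we get
$$\gamma n/2\le\sqrt{3n}\cdot O(\sqrt{B'}).$$
Hence $B'=\Omega(\gamma^2n)=\Omega(\gamma^4/\alpha^2)$. $\square$

### 3.1 A Construction from Number Fields

We use the following consequence of the Golod–Shafarevich theorem [8, 13, 14]:

> There is an absolute constant $\Delta$ such that, for each power of two $D\ge2$, some totally real number field of degree $D$ has discriminant at most $\Delta^D$.

Indeed, there are real quadratic fields with an infinite 2-class field tower. Such a tower contains extensions of the base field of every 2-power degree. They are unramified everywhere, so they are totally real and have the same root discriminant.

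Let $\mathcal O$ be the ring of integers of such a field, and let $\sigma$ range over its $D$ real embeddings. The embeddings map $\mathcal O$ onto a lattice in $\mathbb{R}^D$ of covolume at most $\Delta^{D/2}$. For nonzero $z\in\mathcal O$, the product $\prod_\sigma\sigma(z)$ is a nonzero integer. The inequality of arithmetic and geometric means therefore gives
$$\frac1D\sum_\sigma\sigma(z)^2\ge1 .\tag{6}$$
In particular, distinct lattice points are at $\ell_\infty$ distance at least 1.

Put $H=\lceil6\Delta^2\rceil$ and
$$S=\{z\in\mathcal O:\ |\sigma(z)|\le H\text{ for all }\sigma\}.$$
By averaging, some translate of $[0,H]^D$ contains at least $(H/\sqrt\Delta)^D$ lattice points. Subtracting one of them from the rest shows that $|S|\ge(H/\sqrt\Delta)^D$.

Let $j=\lfloor1/(4H^4\sqrt\varepsilon)\rfloor$, which is positive for small $\varepsilon$. Let $D\ge2$ be the least power of two with $jD\ge4\log_2(1/\alpha)$, so that
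$$D=O\big(1+\sqrt\varepsilon\log(1/\alpha)\big).$$
Take $X=Y=S^j$. Let $z_0$ be the most frequent value of $x\cdot y=\sum_ix_iy_i\in\mathcal O$, and define
$$M(x,y)=\mathbf 1[x\cdot y=z_0].$$
Every embedding of $x\cdot y$ has absolute value at most $jH^2$. By the separation of lattice points, $x\cdot y$ takes at most $(2jH^2+1)^D$ values. Consequently
$$\gamma:=\mathbf{E}M\ge(2jH^2+1)^{-D}\ge\varepsilon^{C}\alpha^{C\sqrt\varepsilon\log(1/\varepsilon)}.\tag{7}$$

**Lemma 7** *There are points $p_x$ in the unit ball of $\mathbb{R}^{(j+1)^2D+1}$ and halfspaces $h_y$ such that $p_x\in h_y$ exactly when $M(x,y)=1$. Each $h_y$ has depth at most $2\varepsilon$, and no $p_x$ lies in its fuzzy boundary.*

*Proof.* For each embedding $\sigma$, define vectors in $\mathbb{R}^{j+1}$ by
$$x^\sigma=\big(\sigma(x_1),\dots,\sigma(x_j),\sqrt j\big),\qquad y^\sigma=\big(\sigma(y_1),\dots,\sigma(y_j),-\sigma(z_0)/\sqrt j\big).$$
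Both have squared norm at most $R=2jH^4$, and $x^\sigma\cdot y^\sigma=\sigma(x\cdot y-z_0)$. Concatenating over $\sigma$, put
$$p_x=\frac{(x^\sigma\otimes x^\sigma)_\sigma}{R\sqrt D},\qquad u_y=-\frac{(y^\sigma\otimes y^\sigma)_\sigma}{R\sqrt D}.$$
These vectors have norm at most 1. Add one coordinate, equal to zero in $p_x$ and chosen to make $u_y$ a unit vector. Then
$$u_y\cdot p_x=-\frac1{R^2D}\sum_\sigma\sigma(x\cdot y-z_0)^2 .$$
This is 0 if $M(x,y)=1$. Otherwise, by (6), it is at most $-1/R^2\le-4\varepsilon$. Take $h_y=\{p:u_y\cdot p\ge-2\varepsilon\}$. $\square$

A sketch for any multiset of the points $p_x$ must therefore estimate the mean of $M(\cdot,y)$ to within $\alpha$. It remains to supply the matrix $\Psi$ for Lemma 6. Put $q=2H+1$ and
$$\Psi(x,y)=\exp\big(2\pi i\,\mathrm{Tr}(x\cdot y)/q\big),$$
where $\mathrm{Tr}=\sum_\sigma\sigma$ is the trace. On the support of $M$, this is a constant of modulus 1. So $|\mathbf{E}\,M\Psi|=\gamma$.

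**Lemma 8** $\|\Psi\|\le\alpha^2$.

*Proof.* Let $W$ be the matrix $\exp(2\pi i\,\mathrm{Tr}(ab)/q)$, indexed by $a,b\in\mathcal O/q\mathcal O$. Let $L$ be the kernel of the trace form modulo $q$. In an integral basis, the trace form is an integer matrix whose determinant is the discriminant. Its Smith normal form shows that $|L|\le\Delta^D$.

By orthogonality of characters, the $(a,a')$ entry of $WW^*$ is $q^D$ if $a-a'\in L$, and 0 otherwise. So the squared spectral norm of $W$ is $q^D|L|\le(q\Delta)^D$.

Distinct elements of $S$ are distinct modulo $q$, because a nonzero element of $q\mathcal O$ has an embedding of absolute value at least $q>2H$. Thus $S\times S$ indexes a submatrix $W_S$ of $W$. In our normalization,
$$\|W_S\|^2\le\frac{(q\Delta)^D}{|S|^2}\le\Big(\frac{q\Delta^2}{H^2}\Big)^D\le2^{-D}.$$
Since $\Psi=W_S^{\otimes j}$, we get $\|\Psi\|^2\le2^{-jD}\le\alpha^4$. $\square$

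The dimension in Lemma 7 is $O(\varepsilon^{-1}+\varepsilon^{-1/2}\log(1/\alpha))$. Lemmas 6–8 and (7) now prove Theorem 2.

### 3.2 A Construction in the Hamming Cube

Against a fixed rule, the fuzzy boundary need not be empty. It is enough that $\Psi$ vanish on it.

Let $j=\lceil10\log_2(1/\alpha)\rceil$ and $X=Y=\{0,1\}^j$. Put $p_x=x/\sqrt j$ and $u_y=y/\sqrt j$, with an extra coordinate that makes $u_y$ a unit vector as before. Then $u_y\cdot p_x=(x\cdot y)/j$. Let $m$ be the most frequent value of $x\cdot y$, which has probability at least $1/(j+1)$.

Let $k=\lfloor2\varepsilon j\rfloor$. For each $y$, consider the two queries with normal $u_y$ and thresholds
$$t_\pm=\frac{m\pm(k+1)/2}{j}.$$
Let $M_\pm(x,y)$ be the weights that the rule gives to $p_x$ for these queries. Since $(k+1)/2>\varepsilon j$, the two fuzzy boundaries contain only points with $0<|x\cdot y-m|\le k$. So $M_--M_+$ equals 1 when $x\cdot y=m$, and equals 0 when $|x\cdot y-m|>k$.

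Define
$$\Psi(x,y)=(-1)^{x\cdot y}\prod_{0<|l|\le k}\sin\frac{\pi(x\cdot y-m-l)}{8k},$$
where the product is 1 if $k=0$. This vanishes on both fuzzy boundaries. When $x\cdot y=m$, its absolute value is at least
$$\prod_{l=1}^k\Big(\frac l{4k}\Big)^2\ge(4e)^{-2k}.$$
It follows that $|\mathbf{E}(M_--M_+)\Psi|\ge(4e)^{-2k}/(j+1)$. Hence one of the two matrices $M_\pm$ has correlation with $\Psi$ at least
$$\gamma=\frac{(4e)^{-2k}}{2(j+1)}=\Omega\Big(\frac{\alpha^{C\varepsilon}}{\log(1/\alpha)}\Big).$$

To bound $\|\Psi\|$, expand the sines into exponentials. This writes $\Psi$ as a combination of the matrices $e^{i\varphi\,x\cdot y}$ with $|\varphi-\pi|\le\pi/4$, where the absolute values of the coefficients sum to at most 1. Each such matrix is the $j$-th tensor power of
$$\begin{pmatrix}1&1\\1&e^{i\varphi}\end{pmatrix},$$
whose squared normalized norm is $(2+|1+e^{i\varphi}|)/4\le3/4$. Thus $\|\Psi\|^2\le(3/4)^j\le\alpha^4$, and Lemma 6 gives the first part of Theorem 3.

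If $\alpha\ge2^{-1/(25\varepsilon)}$, then $2\varepsilon j<1$ and so $k=0$. The fuzzy boundaries are now empty, and every sketch must estimate the means of the exact indicators $M_\pm$. Lemma 6 applies with $\gamma=1/(2(j+1))$, which gives the second part.
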